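# Online Optimization for Learning to Quantize: Minimax Distortion Redundancy and the Bartlett–Linder–Lugosi Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract**—A vector quantizer trained on data incurs more distortion than the best quantizer for the source. For $k$ codewords and $n$ samples from the unit ball of $\mathbb R^d$, Bartlett, Linder and Lugosi placed the minimax excess between $\sqrt{k^{1-4/d}/n}$ and $\sqrt{dk^{1-2/d}\ln n/n}$. They conjectured that it equals a power of $d$ times $\sqrt{k^{1-b/d}/n}$ for some $b\in[2,4]$. We settle this conjecture. First, we treat codebook design as online optimization over an arbitrary source sequence. Mirror descent with hints attains regret $\mathcal O(\sqrt{dk^{1-4/d}T})$ for $d\ge2$. With a separate argument for $d=1$, this shows that $b=4$ in every fixed dimension, with no logarithmic factor. Second, we use interleaved algebraic-geometry codes to raise the lower bound by a factor of order $\sqrt{\mu/\ln\mu}$, where $\mu=\min\{d,\ln k\}$. Consequently, the conjectured formula cannot hold with universal constants, and the minimax excess risk of $k$-means is not $\mathcal O(\sqrt{k/n})$.

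**Index Terms**—Vector quantization, codebook learning, $k$-means, online mirror descent, minimax redundancy, interleaved codes.

## I. Introduction

Vector quantizers are usually designed from training data. Let $J(n,k,d)$ be the smallest worst-case expected excess distortion of a $k$-point codebook trained on $n$ independent samples from the unit ball of $\mathbb R^d$. In 1998, Bartlett, Linder and Lugosi [2] proved that, for $k\ge3$ and large $n$,

$$c_1\sqrt{\frac{k^{1-4/d}}{n}}\le J(n,k,d)\le c_2\sqrt{\frac{d\,k^{1-2/d}\ln n}{n}}.\tag{1}$$

Their lower bound holds once $n$ exceeds a constant multiple of $k$. Rescaled from their ball of radius $\sqrt d$, their conjecture reads

$$J(n,k,d)\asymp d^{a-1}\sqrt{k^{1-b/d}/n}\quad\text{for some }a\in[1,3/2],\ b\in[2,4].\tag{2}$$

To our knowledge, both regimes have remained open. In fixed dimension, the bounds in (1) differ by a power of $k$. In high dimension, the best bounds are $\Omega(\sqrt{k/n})$ and $\mathcal O(\sqrt{k\ln k/n})$ [8].

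Our starting point is an idea of Wu et al. [1] for channel codes. They give up independence, select codebooks online from a super-codebook, and bound the regret by the error of a hint. We carry this approach over to source codebooks. Their hint is a previously observed loss, whereas ours is the loss of a coarser version of the same codebook. With a second-order correction, the regret involves only the hint errors of the best codebook in hindsight. That codebook cannot be improved by moving a codeword, which forces those errors to be small.

The paper makes three contributions.

- For $d\ge2$, we obtain regret $\mathcal O(\sqrt{dk^{1-4/d}T})$ on every source sequence, however it is correlated in time. This is optimal for each fixed $d$.
- We show that $J(n,k,d)\asymp\sqrt{k^{1-4/d}/n}$ for each fixed $d\ge1$ and large $n$.
- We improve the lower bound in (1) by an unbounded factor, which refutes (2). Together with [8], this determines $J$ for all $k\ge3$, all $d$ and large $n$, up to a factor $\mathcal O(\sqrt{\ln\ln k})$.

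Section II reviews earlier work, and Section III states the problem. Sections IV and V present the upper and lower bounds, and Section VI concludes. All proofs are in the appendix.

## II. Related Works

Rates for empirical quantizer design go back to [3]. Antos [4] improved the constants in the lower bound of [2]. Biau, Devroye and Lugosi [5] proved that $J=\mathcal O(k/\sqrt n)$ uniformly in $d$. The dependence on $k$ was reduced in [6], [7], and Cohen-Addad, Lattanzi and Schwiegelshohn [8] proved that $J=\mathcal O(\sqrt{k\ln k/n})$ uniformly in $d$. For online $k$-means, multiplicative weights over a grid [9] gives regret $\tilde{\mathcal O}(\sqrt{kdT})$ in the unit ball.

Online mirror descent (OMD) with hints is studied in [10]. We take the second-order correction from [11]–[13]. Online learning across a hierarchy of resolutions appears in [14]. Our tail bound for optimal codebooks is a distribution-free form of the codeword-insertion argument of Graf, Luschgy and Pagès [15].

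The lower bound begins with the codes of Ashikhmin, Barg and Vlăduţ [16], which have exponentially many minimum-weight words. The fact that nearby words of an interleaved code differ by a low-rank matrix is used in [22]. We also use a dual certificate of the facility-location type [21], Assouad's method, and the Rödl nibble [19]. Nibble arguments with growing edge size appear in [20], and we prove the version we need.

## III. Problem Formulation

### A. Notation Conventions

Let $\mathbb B$ be the closed Euclidean unit ball of $\mathbb R^d$, and let $[u]_+=\max\{u,0\}$. The constants $c,c'$ and those in $\mathcal O(\cdot)$ are absolute. Throughout,

$$\rho=4k^{-1/d},\qquad \mu=\min\{d,\ln k\}.$$

For $0<r\le2$, comparing volumes shows that an $r$-separated subset of $\mathbb B$ has at most $(4/r)^d=k(\rho/r)^d$ points. We fix a maximal such subset $\mathcal N(r)$. Every point of $\mathbb B$ is within distance $r$ of it.

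### B. Source Model

A codebook is a nonempty set $C\subset\mathbb B$ with $|C|\le k$. Codewords outside $\mathbb B$ never help, since projection onto $\mathbb B$ does not increase their distances to its points. For a distribution $P$ on $\mathbb B$, define

$$\ell(C,x)=\operatorname{dist}(x,C)^2,\quad D(C,P)=\mathbb E_{x\sim P}\,\ell(C,x),\quad D^*(P)=\min_C D(C,P).$$

The minimax distortion redundancy is

$$J(n,k,d)=\inf_{\hat C}\sup_P\big[\mathbb E D(\hat C,P)-D^*(P)\big],$$

where $\hat C$ is computed from $n$ independent samples of $P$. Their empirical distribution is denoted by $P_n$. Our upper bounds on $J$ use deterministic designs, and our lower bound also covers randomized ones.

### C. Online Optimization Procedure

An arbitrary sequence $x_1,\dots,x_T\in\mathbb B$ is fixed in advance. In round $t$, the learner draws a codebook $C_t$, observes $x_t$, and pays $\ell(C_t,x_t)$. Its regret is

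$$\mathrm{Reg}_T=\sum_{t=1}^T\mathbb E\,\ell(C_t,x_t)-\min_C\sum_{t=1}^T\ell(C,x_t).$$

On independent samples, the codebook of a uniformly random round has expected excess distortion at most $\mathbb E\,\mathrm{Reg}_T/T$. Lower bounds for randomized designs therefore also bound the worst-case regret.

## IV. Learning Codebooks via Online Optimization

### A. Preliminaries

For a finite set $S\subset\mathbb B$, let $\mathcal C_S$ be the family of codebooks containing $S$. The first lemma describes the optimal members of this family.

**Lemma 1.** *Let $|S|\le k/2$ and $\lambda=64\rho^2/k$. Let $C^\circ$ minimize $D(\cdot,P)$ over $\mathcal C_S$. Then:*

*(a) $D(C^\circ,P)\le D^*(P)+|S|\lambda$;*

*(b) adding one point of $\mathbb B$ to $C^\circ$ lowers its distortion by at most $\lambda$;*

*(c) $P\{\operatorname{dist}(x,C^\circ)>u\}\le(6\rho/u)^3$ for all $u>0$.*

Assume for now that $T\ge4kd$, and put $\theta=\sqrt{kd/T}$ and $R=\rho\theta^{-1/d}$. Take $S=\mathcal N(R)$ if $R\le2$, and $S=\emptyset$ otherwise. Then $|S|\le\theta k\le k/2$, and $\operatorname{dist}(x,C)\le R$ for all $x\in\mathbb B$ and $C\in\mathcal C_S$.

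We next define the hints. Let $r_i=2^{1-i}$, and let $I$ be the least $i\ge1$ with $r_i\le\theta\rho^2$. Obtain $C^{(i)}$ by rounding each codeword of $C$ to a nearest point of $\mathcal N(r_i)$. Set

$$F_i(C,x)=[\operatorname{dist}(x,C^{(i)})-r_i]_+^2,\qquad g_i=F_i-F_{i-1}.$$

Here $F_{i-1}$ is the hint for $F_i$, and $g_i$ is its error. Since $F_0=0$, we have $F_I=\sum_{i=1}^I g_i$. With $u=\operatorname{dist}(x,C)$, the triangle inequality gives $[u-2r_i]_+^2\le F_i\le u^2$. Hence

$$|g_i|\le u\min\{u,8r_i\},\qquad 0\le\ell-F_I\le8r_I.\tag{3}$$

The error $g_i$ depends on $C$ only through the label $a=(C^{(i-1)},C^{(i)})$, so we also write it as $g_{i,a}(x)$. We keep only labels that occur in $\mathcal C_S$. The index vector $\mathbf e(C)$ has entry 1 at $(i,a)$ if $a$ is the level-$i$ label of $C$, and 0 otherwise. The finite *super-codebook* contains one member of $\mathcal C_S$ for each index vector. Let $\Omega$ be the convex hull of these vectors.

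### B. OMD with Multi-Resolution Entropy Regularizer

Write $z_i=\rho/r_i$, and define

$$\eta_i=\frac{\theta}{16\rho^2}\begin{cases}z_i^{3/2},&z_i<1\text{ and }d\ge2,\\ z_i,&\text{otherwise},\end{cases}\qquad \psi(\mathbf p)=\sum_{i,a}\frac{p_{i,a}\ln p_{i,a}}{\eta_i}.$$

Let $\mathcal B$ be the Bregman divergence of $\psi$.

> **Algorithm 1: OMD with hints for learning a quantizer**
>
> Set $\mathbf p_1=\arg\min_\Omega\psi$. For $t=1,\dots,T$:
>
> 1. Draw $C_t$ from the super-codebook so that $\mathbb E\,\mathbf e(C_t)=\mathbf p_t$.
> 2. Observe $x_t$, and form $\tilde{\mathbf g}_t$ with entries $g_{i,a}(x_t)+\eta_i g_{i,a}(x_t)^2$.
> 3. Set $\mathbf p_{t+1}=\arg\min_{\mathbf p\in\Omega}\{\langle\mathbf p,\tilde{\mathbf g}_t\rangle+\mathcal B(\mathbf p,\mathbf p_t)\}$.
>
> If $T<4kd$, instead play a fixed codebook with covering radius at most $\rho$.

**Theorem 1.** *For $d\ge2$, Algorithm 1 satisfies, on every sequence,*

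$$\mathrm{Reg}_T\le c\sqrt{d\,k^{1-4/d}\,T}.$$

*For $d=1$, the bound holds with an additional factor $\ln(2k)$.*

**Remark 1.** The argument of [2] bounds the second moment of the loss by its mean, which has order $\rho^2$. Lemma 1(c) lets the hint errors behave as if this moment had order $\rho^4$. This accounts for the improvement by $k^{-1/d}$.

**Corollary 1.** *For $d\ge2$ and all $n,k$, a deterministic design attains*

$$J(n,k,d)\le c\sqrt{d\,k^{1-4/d}/n}.$$

### C. Case Study: Scalar Quantizers

For $d=1$, all coarse levels contribute equally to our regret bound. With independent samples, the resolution can be fitted to the source, and the logarithm disappears.

**Proposition 1.** *For $k\ge2$ and $n\ge k^3\ln k$, minimizing the empirical distortion gives $J(n,k,1)\le ck^{-3/2}n^{-1/2}$.*

## V. Lower Bounds via Interleaved Codes

We seek a source with about $ks$ atoms whose optimal codebooks can favor many different subsets of them. A designer must then estimate about $ks$ probabilities. The optimal codebooks must be exactly tied for the bound to persist as $n\to\infty$.

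### A. Preliminaries

**Lemma 2.** *There are a prime power $q$ and a constant $\delta\in(0,1/15]$ with the following property. Put $Q=q^2$. For every large $m$ of the form $(q-1)q^i$, the number $w=m/4$ is an integer, and there is a linear code $\mathcal A\subset\mathbb F_Q^m$ such that:*

*(a) every nonzero word has weight at least $w$;*

*(b) the number $K$ of one-dimensional subspaces spanned by words of weight $w$ is at least $e^{m/1000}$;*

*(c) any two linearly independent words of weight at most $(1+\delta)w$ have more than $1.6w$ coordinates in the union of their supports.*

Let $s=Q^j$ be the largest power of $Q$ not exceeding $m/4000$, so that $K\ge e^{4s}$. Let $\mathcal X$ be the set of $j\times m$ matrices with all rows in $\mathcal A$, and let $M=|\mathcal X|\le s^m$.

A *line* is a set $\{X+av^\top:a\in\mathbb F_Q^j\}$ with $X\in\mathcal X$ and $0\ne v\in\mathcal A$. It is *short* if $v$ has weight $w$. Every line has $s$ points, two distinct lines share at most one point, and every point lies on $K$ short lines.

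Set $\gamma=\delta/200$, $\beta=1+\gamma$ and $\Lambda=1+\gamma s$. From now on $m$, and hence $s$, exceeds a sufficiently large absolute constant. In particular, $\Lambda\le s/2$.

**Lemma 3.** *There is a map $\phi$ from $\mathcal X$ to a Euclidean space of dimension $\mathcal O(m\ln m)$, with $\|\phi(X)\|^2\le8$, such that $\Delta(X,Y)=\frac12\|\phi(X)-\phi(Y)\|^2$ satisfies:*

*(a) $\Delta(X,Y)\ge1-\gamma$ for $X\ne Y$;*

*(b) $\sum_{Y\in L}\Delta(X,Y)=s-1$ for every short line $L$ and every $X\in L$;*

*(c) for every $U\subseteq\mathcal X$, summing over ordered pairs,*

$$\Sigma(U):=\sum_{X\ne Y\in U}(\beta-\Delta(X,Y))\le\gamma(s-1)|U|.$$

### B. A Source with Many Optimal Codebooks

Let $e_0,\dots,e_s$ be orthonormal. Each $X\in\mathcal X$ gives one *anchor* of weight $s$ and $s$ *satellites* of weight 1, located respectively at

$$y_X=(\phi(X),\sqrt{\beta/s}\,e_0),\qquad y_{X,h}=(\phi(X),\sqrt\beta\,e_h),\quad h=1,\dots,s.$$

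The satellites with a common $h$ form a *layer*, which we identify with $\mathcal X$. For a set $A$ of atoms, $\operatorname{cost}(A)$ is the weighted sum of squared distances to its weighted centroid.

**Lemma 4.** *Every nonempty set $A$ of $a$ anchors and $b$ satellites satisfies*

$$\Lambda a+\beta b-\operatorname{cost}(A)\le\Lambda.$$

*Equality holds for a short line within one layer, and for an anchor together with any subset of its own satellites.*

Thus it is optimal to give each anchor a codeword and spend the remaining codewords on any disjoint short lines. Perturbing the weights breaks these ties and yields the lower bound.

**Theorem 2.** *There are absolute constants $c,\mu_0>0$ such that, whenever $\mu\ge\mu_0$ and $n\ge k\mu$,*

$$J(n,k,d)\ge c\sqrt{\frac{\mu}{\ln\mu}}\sqrt{\frac{k^{1-4/d}}{n}}.$$

**Remark 2.** For $d\ge\ln k$, Theorem 2 gives $J=\Omega\big(\sqrt{k\ln k/(n\ln\ln k)}\big)$. This refutes (2), even as a statement about large $n$. Indeed, fixing $k$ and letting $d\to\infty$, the bound of [5] forces $a=1$. Then (2) would give $J=\mathcal O(\sqrt{k/n})$ for all $d$.

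**Corollary 2.** *For $k\ge3$, $d\ge1$ and all $n\ge n_0(k)$,*

$$c\sqrt{\frac{\mu}{\ln(e\mu)}}\le\frac{J(n,k,d)}{\sqrt{k^{1-4/d}/n}}\le c'\sqrt\mu.$$

## VI. Conclusion

Online codebook selection with hints identifies the minimax distortion redundancy in fixed dimension, where the correct exponent in (2) is $b=4$. When both $d$ and $k$ grow, an additional unbounded factor is necessary, so (2) fails with universal constants.

A gap of $\sqrt{\ln(e\mu)}$ remains in Corollary 2, and our scalar regret bound has an extra factor $\ln(2k)$. The results are information-theoretic: Algorithm 1 is not efficient, and the constant in Theorem 2 is very small.

## Appendix

### A. Proof of Lemma 1

We first prove a removal claim. If $S\subset C\subset\mathbb B$ and $|C|=k+1$, then some $C'\in\mathcal C_S$ has $D(C',P)\le D(C,P)+\lambda$.

Partition $\mathbb B$ into the nearest-neighbor cells of $C$. If a codeword outside $S$ has a cell of mass zero, delete it. Otherwise, move each codeword outside $S$ to the centroid of its cell, which does not increase the cost of this partition.

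At least $k/2+1$ cells belong to codewords outside $S$, and fewer than $k/4$ cells have mass above $4/k$. So more than $k/4+1$ of the centroids have cells of mass at most $4/k$. By the packing bound, two of them are within distance $4(4/k)^{1/d}\le4\rho$. Assigning one cell to the other centroid costs at most $(4/k)(4\rho)^2=\lambda$. This proves the claim.

For (a), insert the points of $S$ one at a time into an optimal codebook. After each insertion, apply the claim if necessary, protecting the points inserted so far. Part (b) follows from the claim and the optimality of $C^\circ$.

For (c), we may assume $2\rho\le u<2$. Adding a point $y\in\mathcal N(u/2)$ saves at least $3u^2/4$ at every $x$ with $\|x-y\|\le u/2$ and $\operatorname{dist}(x,C^\circ)>u$. By (b), these $x$ have mass at most $4\lambda/(3u^2)$. Summing over $y$,

$$P\{\operatorname{dist}(x,C^\circ)>u\}\le k\Big(\frac{2\rho}u\Big)^d\frac{4\lambda}{3u^2}\le22\Big(\frac{2\rho}u\Big)^{d+2}\le\Big(\frac{6\rho}u\Big)^3.\qquad\blacksquare$$

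### B. Proof of Theorem 1

If $T<4kd$, the total loss is at most $\rho^2T\le2\rho^2\sqrt{kdT}$. Assume $T\ge4kd$. By (3),

$$\eta_i|g_i|\le\frac{\theta z_i}{16\rho^2}\cdot8r_iR=\frac{\theta^{1-1/d}}2\le\frac12.$$

We can therefore use the inequality

$$e^{-y-y^2}\le1-y\qquad(|y|\le1/2).\tag{4}$$

Let $C^\circ$ minimize $\sum_t\ell(C,x_t)$ over $\mathcal C_S$, and put $\mathbf u=\mathbf e(C^\circ)$. All iterates have positive entries, because every label occurs and $p\ln p$ has infinite slope at zero. The optimality condition for $\mathbf p_{t+1}$ gives

$$\langle\mathbf p_{t+1},\tilde{\mathbf g}_t\rangle+\mathcal B(\mathbf p_{t+1},\mathbf p_t)\le\langle\mathbf u,\tilde{\mathbf g}_t\rangle+\mathcal B(\mathbf u,\mathbf p_t)-\mathcal B(\mathbf u,\mathbf p_{t+1}).$$

Minimize the left side over all nonnegative vectors and apply (4). This shows that it is at least

$$\sum_{i,a}\frac{p_{t,i,a}}{\eta_i}\big(1-e^{-\eta_i\tilde g_{t,i,a}}\big)\ge\sum_{i,a}p_{t,i,a}\,g_{i,a}(x_t)=\mathbb EF_I(C_t,x_t).$$

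Let $H_i$ be the logarithm of the number of level-$i$ labels, and let $V_i=\sum_tg_i(C^\circ,x_t)^2$. We have $\mathcal B(\mathbf u,\mathbf p_1)\le\psi(\mathbf u)-\psi(\mathbf p_1)\le\sum_iH_i/\eta_i$. Summing over $t$ and using (3) and Lemma 1(a), we get

$$\mathrm{Reg}_T\le72\,\theta\rho^2T+\sum_{i=1}^I\Big(\frac{H_i}{\eta_i}+\eta_iV_i\Big).\tag{5}$$

Each half of a label is a subset of size at most $k$ of a net with at most $kz_i^d$ points. Hence

$$H_i\le\begin{cases}2kz_i^d,&z_i<1,\\2k(1+d\ln z_i),&z_i\ge1.\end{cases}$$

Now apply Lemma 1(c) to the empirical distribution, with $u_t=\operatorname{dist}(x_t,C^\circ)$. Integrating the tail gives, for every $r>0$,

$$\frac1T\sum_tu_t^2\le108\rho^2,\qquad\frac1T\sum_tu_t^2\min\{u_t,r\}^2\le6r(6\rho)^3.$$

By (3), it follows that $V_i=\mathcal O(T\rho^4\min\{z_i^{-2},z_i^{-1}\})$. Since $kd=\theta^2T$, the $i$-th summand in (5) is $\mathcal O(\theta\rho^2T)$ times

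$$\begin{cases}(1+\ln z_i)/z_i,&z_i\ge1,\\ z_i^{1/2},&z_i<1,\ d\ge2,\\1,&z_i<1,\ d=1.\end{cases}$$

The $z_i$ double from one level to the next, so the first two cases have bounded sums. The third occurs at most $\log_2k$ times. Finally, $\theta\rho^2T=16\sqrt{dk^{1-4/d}T}$. ∎

### C. Proof of Corollary 1

For $n<4kd$, use a codebook with covering radius at most $\rho$. Otherwise take $T=n$, and output $C^\circ$ from the preceding proof. Write $Pg$ for the mean of $g$ under $P$. By (4), every $g=g_{i,a}$ satisfies

$$\mathbb E\exp\big\{n\eta_i(Pg-P_ng-\eta_iP_ng^2)\big\}\le\big(e^{\eta_iPg}(1-\eta_iPg)\big)^n\le1.$$

By Jensen's inequality, the expected maximum of $Pg-P_ng-\eta_iP_ng^2$ over the level-$i$ labels is at most $H_i/(n\eta_i)$.

Sum over $i$, and use (3), Lemma 1(a) and $\mathbb ED^*(P_n)\le D^*(P)$. The expected excess distortion is then at most $1/n$ times the expected right side of (5). That quantity was bounded above for every sequence. ∎

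### D. Proof of Proposition 1

Here $\lambda=1024/k^3$. Suppose $C$ is optimal for a distribution $P'$, and an interval $A\subseteq[-1,1]$ satisfies $P'(A)|A|^2>2\lambda$. Then $C$ has a point within distance $|A|$ of $A$. Otherwise, adding the midpoint of $A$ would save at least $\frac34P'(A)|A|^2>\lambda$, contrary to Lemma 1(b).

Bisect $[-1,1]$ recursively into disjoint intervals, splitting $A$ whenever $P(A)|A|^2>4\lambda$. A split interval has length above $2\sqrt\lambda$ and mass above $\lambda$, so there are $\mathcal O(k^{3/2})$ of them. By the Chernoff bound, all of them satisfy $P_n(A)>P(A)/2$, except with probability $\mathcal O(k^{3/2}e^{-n\lambda/8})$.

On this event, let $C$ be optimal for either $P$ or $P_n$, and let $A$ be a leaf. The first paragraph, applied to the parent of $A$, gives $\operatorname{dist}(x,C)\le4|A|$ on $A$. This is trivial if $A$ is the root. Thus $f=\ell(C,\cdot)$ is at most $16|A|^2$ and is $8|A|$-Lipschitz on $A$. Integration by parts gives

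$$\Big|\int_Af\,d(P_n-P)\Big|\le16|A|^2|(P_n-P)(A)|+8|A|\int_A\big|(P_n-P)(A\cap(u,\infty))\big|\,du.$$

The right side does not depend on $C$. Its mean is at most $24|A|^2\sqrt{P(A)/n}\le48|A|\sqrt{\lambda/n}$.

Summing over the leaves and both codebooks bounds the expected excess distortion by $192\sqrt{\lambda/n}+\mathcal O(k^{3/2}e^{-128n/k^3})$. For $n\ge k^3\ln k$, this is $\mathcal O(k^{-3/2}n^{-1/2})$. ∎

### E. Proof of Lemma 2

We use two published facts.

- For every prime power $q$ and $i\ge1$, there is a function field with full constant field $\mathbb F_{q^2}$, genus $g\le q^i$, and at least $(q-1)q^i$ rational places [17].
- By the Hasse–Weil theorem, such a field has at most $(q+1)^{2g}$ divisor classes of each degree [18, Ch. 5].

Put $\varepsilon=10^{-3}$. Fix a power of two $q$ with $2\ln(q+1)/(q-1)\le\varepsilon$. Take $m=(q-1)q^i$ rational places $\mathfrak p_1,\dots,\mathfrak p_m$, and let $B=\binom mw$.

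The first step follows [16]. Consider the divisors $\sum_{l\notin U}\mathfrak p_l$ with $|U|=w$. At least $Be^{-\varepsilon m}$ of them lie in one class. By weak approximation, this class contains a divisor $E$ supported away from the $\mathfrak p_l$. Evaluating the Riemann–Roch space of $E$ at the $\mathfrak p_l$ gives a code $\mathcal A_0$ of distance at least $m-\deg E=w$. Each set $U$ from this class is the support of a word of $\mathcal A_0$.

Call a nonzero word *light* if its weight is at most $(1+\delta)w$. By the Singleton bound, the number of light words whose support contains a given $w$-set is at most

$$\binom m{\lfloor\delta w\rfloor}Q^{\delta w+1}.$$

Fix $\delta\le1/15$ so small that this is at most $e^{\varepsilon m}$ for large $m$.

The supports of a pair violating (c) contain $w$-sets $U,V$ with $|U\cap V|\ge0.4w$. Two uniformly random $w$-sets have mean intersection $w/4$. By Hoeffding's inequality for sampling without replacement, there are at most $B^2e^{-2(0.15)^2w}\le B^2e^{-10\varepsilon m}$ such pairs $(U,V)$. So $\mathcal A_0$ has at most $B^2e^{-8\varepsilon m}$ violating pairs.

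Obtain $\mathcal A$ by imposing $t$ independent uniformly random linear checks, where

$$e^{3\varepsilon m}\le BQ^{-t}<Qe^{3\varepsilon m}.$$

A nonzero word survives with probability $Q^{-t}$, and two linearly independent words survive independently. The expected number of surviving violating pairs is at most $Q^2e^{-2\varepsilon m}=o(1)$. The count $K$ has mean at least $e^{2\varepsilon m}$ and variance at most its mean. Hence (a)–(c) hold with probability tending to one. ∎

### F. Proof of Lemma 3

Choose $j'=\mathcal O(j)$ random linear functionals $\xi_l$ on $\mathbb F_Q^j$. By Hoeffding's inequality and a union bound, we can fix them so that the counts $|\{l:\xi_l(a)\ne0\}|$, for $a\ne0$, are at least $j'/2$ and within a factor $1+\gamma$ of one another.

Let $\bar\omega$ be the mean of these counts, and let $\omega(a)$ be the count of $a$ divided by $\bar\omega$. Then $\omega$ is invariant under nonzero scalars, $|\omega(a)-1|\le\gamma$ for $a\ne0$, and $\sum_a\omega(a)=s-1$.

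For each column $X_i$ and each $l$, encode $\xi_l(X_i)$ as a standard basis vector of $\mathbb R^Q$. Concatenate these vectors and divide by $\sqrt{w\bar\omega}$ to obtain $\phi(X)$. The dimension is $Qj'm$, the squared norm is at most 8, and

$$\Delta(X,Y)=\frac1w\sum_{i=1}^m\omega(X_i-Y_i).$$

This gives (a) and (b).

For (c), call distinct points *close* if they differ in at most $(1+\delta)w$ columns, and *far* otherwise. By Lemma 2(c), the nonzero rows of the difference of a close pair are proportional. So a close pair lies on a line, and any two points of that line are close.

Moreover, three pairwise close points are collinear. Each column in which they do not all agree separates at least two of the three pairs. There are thus at most $1.5(1+\delta)w\le1.6w$ such columns, and Lemma 2(c) applies again.

Every pair contributes at most $2\gamma$ to $\Sigma(U)$. A far pair contributes at most $\beta-(1+\delta)(1-\gamma)\le-100\gamma$.

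Suppose that (c) fails for a set $U$ of size $u$. Then $u>s/2$, and fewer than $u^2/50$ ordered pairs are far. So at least $0.84u$ points are each far from fewer than $u/8$ others. Two of these points are close. Their line $L$ contains every point close to both, so $|U\cap L|\ge3u/4$.

A point outside $L$ is close to at most one point of $L$. It is therefore far from at least $u/2$ points of $U\cap L$. The pairs involving $U\setminus L$ thus contribute at most $(4-100)\gamma u|U\setminus L|\le0$.

On $L$, we have $\Delta(X+av^\top,X+bv^\top)\ge\omega(a-b)$. Since $\beta-\omega\ge0$,

$$\Sigma(U)\le\Sigma(U\cap L)\le u\sum_{a\ne0}(\beta-\omega(a))=\gamma(s-1)u,$$

which is a contradiction. ∎

### G. Proof of Lemma 4

Let $U_h\subseteq\mathcal X$ index the satellites of $A$ in layer $h$, and let $b_h=|U_h|$. The total weight of $A$ is $W=as+b$. Write $\kappa_x$ for the weight of an atom, and extend $\Delta$ to atoms through their indices in $\mathcal X$. The two blocks of coordinates contribute separately to the cost:

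$$\operatorname{cost}(A)=\frac1W\sum_{x,y\in A}\kappa_x\kappa_y\Delta(x,y)+\beta(a+b)-\frac\beta W\Big(a^2s+\sum_hb_h^2\Big).$$

Discarding the pairs of satellites in different layers gives

$$W(\beta b-\operatorname{cost}(A))\le\beta(1-a)b+\sum_h\Sigma(U_h)-2s\!\!\sum_{\substack{x\text{ anchor}\\y\text{ satellite}}}\!\!\Delta(x,y)-s^2\!\!\sum_{x,y\text{ anchors}}\!\!\Delta(x,y).$$

We bound the right side using Lemma 3(c), and $\Delta\ge1/2$ for distinct indices.

- If $a=0$, it is at most $(\beta+\gamma(s-1))b=\Lambda W$.
- If $a=1$, at least $[b_h-1]_+$ satellites of layer $h$ have an index different from the anchor's. Also $\Sigma(U_h)\le2\gamma s[b_h-1]_+$. So the right side is at most 0.
- If $a\ge2$, each satellite differs in index from at least $a-1$ anchors. The right side is at most

$$\gamma sb-s(a-1)b-\tfrac12s^2a(a-1)\le-\tfrac s2(a-1)W\le-\Lambda(a-1)W.$$

This proves the inequality. A short line has cost $s-1$, and an anchor with $b$ of its own satellites has cost $\beta b$. Both give equality. ∎

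### H. Proof of Theorem 2

We need a large family of disjoint lines. A hypergraph is *linear* if any two edges share at most one vertex.

**Lemma 5.** *Let $s\ge320$ and $\Gamma\ge4^ss^6$. A linear $s$-uniform hypergraph $\mathcal H$ with degrees at most $\Gamma$ has at least $|\mathcal H|/(13\Gamma)$ disjoint edges, where $|\mathcal H|$ is its number of edges.*

*Proof.* Set $a_0=0$ and $a_{i+1}=1/(4s)+(1-3/s)a_i$. We show by induction that $\Gamma\ge4^is^6$ guarantees a matching of size at least $a_i|\mathcal H|/\Gamma$. This suffices, since $a_s\ge(1-e^{-3})/12>1/13$.

Let $\Gamma\ge4^{i+1}s^6$. Select edges independently with probability $p=1/(s\Gamma)$. A vertex $x$ *survives* if it lies in no selected edge and passes an independent test with success probability $(1-p)^{\Gamma-\deg x}$. Its survival probability is $\pi=(1-p)^\Gamma\ge1-1/s$, so $\pi^s\ge1/4$.

By linearity, the number of edges meeting a vertex set $A$ is at least $\sum_{x\in A}\deg x-\binom{|A|}2$. Hence, for $|A|\le2s$,

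$$\pi^{|A|}\le\Pr\{\text{all of }A\text{ survives}\}\le\pi^{|A|}(1+4s/\Gamma).$$

Let $Y_x$ count the edges $e\ni x$ for which all of $e\setminus\{x\}$ survives. These sets are disjoint, so the last display gives $\mathbb E(Y_x-\pi^{s-1}\deg x)^2\le5s\Gamma$. With $\Gamma'=(1+1/s)\pi^{s-1}\Gamma\ge\Gamma/4$, we obtain $\Pr\{Y_x>\Gamma'\}\le80s^3/\Gamma$.

Let $\mathcal H'$ consist of the edges whose vertices all survive and satisfy $Y_x\le\Gamma'$. Its degrees are at most $\Gamma'$. Each edge belongs to it with probability at least $\pi^s-80s^4/\Gamma\ge(1-1/s)\pi^s$.

The selected edges that meet no other selected edge form a matching that is vertex-disjoint from $\mathcal H'$. Its expected size is at least $p\pi^s|\mathcal H|$. Adding the matching of $\mathcal H'$ given by induction yields expected size at least

$$\Big(\frac1{4s}+a_i\pi\frac{1-1/s}{1+1/s}\Big)\frac{|\mathcal H|}\Gamma\ge a_{i+1}\frac{|\mathcal H|}\Gamma.\qquad\blacksquare$$

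**Step 1: the sources.** Choose the largest admissible $m$ with $c_0m\ln m\le\mu$, for a large constant $c_0$. When $\mu\ge\mu_0$, the configuration of Section V-B fits in $\mathbb R^d$, we have $M\le k/1000$, and

$$c\mu/\ln\mu\le s\le\mu.$$

Take $G=\lfloor0.998k/M\rfloor$ translates of the configuration, with translation vectors at mutual distance at least 12. By a volume comparison, these vectors can be chosen with norm at most $12G^{1/d}$. Each copy has radius below 4. So different copies are more than 4 apart, and all atoms have norm at most $16k^{1/d}$. We rescale at the end.

There are $N=GMs$ satellites, and the total weight is $2N$. The number of codewords beyond one per anchor is

$$k'=k-GM\in[0.002k,\,0.003k].$$

Let $P_0$ be the distribution proportional to the weights. Enumerate the satellites as $y_1,\dots,y_N$, and let $\bar y_i$ be the anchor of $y_i$. For independent uniform signs $\sigma_i$ and $0<\tau\le1/2$, define

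$$P_\sigma=P_0+\frac\tau{2N}\sum_{i=1}^N\sigma_i(\delta_{y_i}-\delta_{\bar y_i}),$$

where $\delta_y$ is the unit mass at $y$.

**Step 2: the distortion of any design.** Put $\alpha_x=\beta$ for satellites and $\alpha_x=\Lambda/s$ for anchors. Let $\tilde\ell(C,x)=\min\{\ell(C,x),\alpha_x\}$.

Assign each atom with $\ell(C,x)<\alpha_x$ to a nearest codeword. The atoms assigned to one codeword lie in a single copy, because $2\sqrt\beta<4$. Applying Lemma 4 to each of these sets gives, for every codebook $C$,

$$\mathbb E_{x\sim P_0}\tilde\ell(C,x)\ge D_0:=\frac{\beta N+\Lambda GM-\Lambda k}{2N}.$$

Flipping $\sigma_i$ moves mass $\tau/N$ between two atoms, each of mass at least $1/(4N)$. The $\chi^2$-divergence between the two sources is at most $8\tau^2/N$. By Pinsker's inequality, their $n$-sample laws are within total variation $2\tau\sqrt{n/N}$.

The difference $\tilde\ell(\hat C,y_i)-\tilde\ell(\hat C,\bar y_i)$ ranges over an interval of length at most 2. Its expected product with $\sigma_i$ is therefore at least $-2\tau\sqrt{n/N}$. Summing over $i$, every design satisfies

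$$\mathbb ED(\hat C,P_\sigma)\ge D_0-\tau^2\sqrt{n/N}.\tag{6}$$

**Step 3: many disjoint positive lines.** Call a short line in a layer *positive* if all its signs are $+1$. A layer has $MK/s$ short lines, each positive with probability $2^{-s}$. Put $\Gamma=2^{2-s}K$, which is at least $4^ss^6$ because $K\ge e^{4s}$.

Condition on one line being positive. The number of other positive lines through any given point of it is binomial with mean at most $\Gamma/2$. By Chebyshev's inequality, it exceeds $\Gamma-1$ with probability at most $1/(2s)$.

Discard the positive lines containing a point that lies on more than $\Gamma$ positive lines. In expectation, at least $2^{-s-1}MK/s=\Gamma M/(8s)$ lines remain. By Lemma 5, the largest number of disjoint positive lines in the layer has mean at least $M/(104s)$. It never exceeds $M/s$.

The $Gs$ layers are independent. Their total has mean at least $GM/104\ge2k'$ and variance at most $GM^2/s$. By Chebyshev's inequality, there are $k'$ disjoint positive lines with probability at least $1-208^2/(Gs)\ge3/4$.

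**Step 4: the optimal distortion.** Choose $k'$ disjoint positive lines when they exist. Otherwise choose any $k'$ disjoint short lines, which is possible because one direction supplies $GM$ of them. Make each chosen line a cluster, and put every remaining satellite in the cluster of its anchor. This gives exactly $k$ clusters.

Let $f(x)$ be the squared distance from $x$ to the $P_0$-centroid of its cluster. The equality cases of Lemma 4 give $\mathbb E_{P_0}f=D_0$.

On a chosen line, $f=1-1/s$ by Lemma 3(b). In an anchor cluster with $b$ satellites, direct calculation gives $f=\beta-\beta/(s+b)$ at a satellite and $f=\beta/s-\beta/(s+b)$ at the anchor. Let $\chi_i$ indicate that $y_i$ lies on a chosen line. Then

$$\big|f(y_i)-f(\bar y_i)-(\beta-\gamma\chi_i)\big|\le2/s.$$

By Step 3, $\mathbb E\sum_i\sigma_i\chi_i\ge k's/2\ge N/1000$. Since $\mathbb E\sigma_i=0$, for large $s$ we obtain

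$$\mathbb ED^*(P_\sigma)\le D_0-\frac{\gamma\tau}{2000}+\frac\tau s\le D_0-\frac{\gamma\tau}{4000}.\tag{7}$$

Take $\tau=(\gamma/8000)\sqrt{N/n}$, which is at most $1/2$ because $n\ge k\mu\ge N$. By (6) and (7), the average excess distortion is at least $(\gamma/8000)^2\sqrt{N/n}$. Rescaling into $\mathbb B$ multiplies this by $k^{-2/d}/256$. The theorem follows from $N\ge0.997ks$. ∎

### I. Proof of Corollary 2

The lower bound is Theorem 2 when $\mu\ge\mu_0$, and the lower bound in (1) otherwise. For $d\le\ln k$, the upper bound follows from Corollary 1 and Proposition 1. For $d>\ln k$, we have $k^{-4/d}\ge e^{-4}$, so it follows from the bound $J=\mathcal O(\sqrt{k\ln k/n})$ of [8]. This is the only place where [8] is used. ∎

## References

[1] Z. Wu, J. Li, Z. Xu, S. Sun, and J. Liu, "Online optimization for learning to communicate over time-correlated channels," arXiv:2409.00575, 2024.

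[2] P. L. Bartlett, T. Linder, and G. Lugosi, "The minimax distortion redundancy in empirical quantizer design," *IEEE Trans. Inf. Theory*, vol. 44, no. 5, 1998.

[3] T. Linder, G. Lugosi, and K. Zeger, "Rates of convergence in the source coding theorem, in empirical quantizer design, and in universal lossy source coding," *IEEE Trans. Inf. Theory*, vol. 40, no. 6, 1994.

[4] A. Antos, "Improved minimax bounds on the test and training distortion of empirically designed vector quantizers," *IEEE Trans. Inf. Theory*, vol. 51, no. 11, 2005.

[5] G. Biau, L. Devroye, and G. Lugosi, "On the performance of clustering in Hilbert spaces," *IEEE Trans. Inf. Theory*, vol. 54, no. 2, 2008.

[6] C. Fefferman, S. Mitter, and H. Narayanan, "Testing the manifold hypothesis," *J. Amer. Math. Soc.*, vol. 29, 2016.

[7] G. Appert and O. Catoni, "New bounds for k-means and information k-means," arXiv preprint, 2021.

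[8] V. Cohen-Addad, S. Lattanzi, and C. Schwiegelshohn, "Almost optimal PAC learning for k-means," in *STOC*, 2025.

[9] V. Cohen-Addad, B. Guedj, V. Kanade, and G. Rom, "Online k-means clustering," in *AISTATS*, 2021.

[10] A. Rakhlin and K. Sridharan, "Online learning with predictable sequences," in *COLT*, 2013.

[11] J. Steinhardt and P. Liang, "Adaptivity and optimism: An improved exponentiated gradient algorithm," in *ICML*, 2014.

[12] C.-Y. Wei and H. Luo, "More adaptive algorithms for adversarial bandits," in *COLT*, 2018.

[13] L. Chen, H. Luo, and C.-Y. Wei, "Impossible tuning made possible: A new expert algorithm and its applications," in *COLT*, 2021.

[14] P. Gaillard and S. Gerchinovitz, "A chaining algorithm for online nonparametric regression," in *COLT*, 2015.

[15] S. Graf, H. Luschgy, and G. Pagès, "Distortion mismatch in the quantization of probability measures," *ESAIM Probab. Stat.*, vol. 12, 2008.

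[16] A. Ashikhmin, A. Barg, and S. Vlăduţ, "Linear codes with exponentially many light vectors," *J. Combin. Theory Ser. A*, vol. 96, 2001.

[17] A. Garcia and H. Stichtenoth, "On the asymptotic behaviour of some towers of function fields over finite fields," *J. Number Theory*, vol. 61, 1996.

[18] H. Stichtenoth, *Algebraic Function Fields and Codes*, 2nd ed. Springer, 2009.

[19] V. Rödl, "On a packing and covering problem," *European J. Combin.*, vol. 6, 1985.

[20] N. Alon, B. Bollobás, J. H. Kim, and V. H. Vu, "Economical covers with geometric applications," *Proc. London Math. Soc.*, vol. 86, 2003.

[21] K. Jain and V. V. Vazirani, "Approximation algorithms for metric facility location and k-median problems using the primal-dual schema and Lagrangian relaxation," *J. ACM*, vol. 48, 2001.

[22] P. Gopalan, V. Guruswami, and P. Raghavendra, "List decoding tensor products and interleaved codes," *SIAM J. Comput.*, vol. 40, 2011.
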